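# Consistent Swap Regret Minimization on an Interval: Convex Losses and Forecasts

Claude

*Autonomous unpublished manuscript*

## Abstract

A forecast that many people act on should give each of them low regret, and it should change rarely. We determine the trade-off between these goals up to polylogarithmic factors. For $T$ binary outcomes chosen by an oblivious adversary, we give a polynomial-time forecaster that changes its forecast at most $S$ times in expectation. The largest swap regret among *all* best-responding users with losses in $[0,1]$ has expectation $\tilde O(\sqrt T+T/S)$, however many actions the users have. The same algorithm has swap regret $\tilde O(\sqrt T+T/S)$ for oblivious Lipschitz convex losses on an interval, with full-information feedback. A lower bound of order $\sqrt T+T/S$ holds already for ordinary regret. Thus $\sqrt T$ updates suffice for near-optimal swap regret, whereas running known algorithms in blocks gives $\tilde O(T/\sqrt S)$.

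## 1 INTRODUCTION

The output of an online system, such as a probability of rain or an estimate of demand, is often used by many people. Their objectives differ and are unknown to the system. It is nevertheless possible to forecast a binary event so that every user who trusts the forecast has $\tilde O(\sqrt T)$ *swap regret* (Hu and Wu, 2024). This means that no user could gain much in hindsight by replacing each of her actions with another. The same rate is attainable for convex losses on an interval (Hu et al., 2026).

These algorithms randomize afresh in every round, and their users must follow. Karimi et al. (2019) argued that such behavior is costly for systems and for people. They studied the trade-off between ordinary regret and the number of updates, which they called the *consistency cost*, and asked how this trade-off behaves in other online problems.

In this work we show that, in one dimension, swap regret has the same trade-off as ordinary regret up to logarithms. This remains true when a single output must serve all users. We assume an oblivious adversary, full-information feedback, a known horizon, and a budget $S$ on the expected number of updates. We prove the following.

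- For Lipschitz convex losses on $[0,1]$, the optimal expected swap regret is $\tilde\Theta(\sqrt T+T/S)$ (Theorem 9 and Proposition 10).
- For binary forecasting, the optimal expected value of the largest swap regret over all best-responding users with losses in $[0,1]$ is also $\tilde\Theta(\sqrt T+T/S)$ (Theorem 11).

Both upper bounds follow from one theorem about monotone signals (Theorem 8), which also covers quantile forecasts.

There are two obstacles. First, swap regret compares against a map chosen after the player's coins are tossed. The usual lazy samplers preserve the distribution of each single action, which does not control such a comparison. We use a sampler that also controls the realized sums. Second, each distinct action can contribute its own regret and its own updates, while a continuum of actions seems to require a fine grid. We use grids at many scales, refined over time, and show that four local conditions per grid point control all swaps.

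In Section 4 we also obtain the classical $\tilde O(T^{2/3})$ calibration error for oblivious binary outcomes, with $T^{2/3}$ expected updates.

### 1.1 Related Work

For ordinary regret against an oblivious adversary, the rate $\sqrt T+T/S$ is well understood. For experts, see Kalai and Vempala (2005), Geulen et al. (2010), and Altschuler and Talwar (2018). For convex losses, see Anava et al. (2015), Sherman and Koren (2021), and Agarwal et al. (2023), who obtain $\tilde O(\sqrt T+\sqrt d\,T/S)$ in dimension $d$. Against an adaptive adversary the convex rate is $T/\sqrt S$ (Chen et al., 2020). These results do not bound swap regret.

Forecasting for unknown users goes back to calibration (Foster and Vohra, 1998). Kleinberg et al. (2023) bound the ordinary regret of all users, and Roth and Shi (2024) study their swap regret. Closest to our work are the two $\tilde O(\sqrt T)$ bounds above, of Hu and Wu (2024) and Hu et al. (2026). Neither limits the number of updates. The best trade-off that we can extract from them uses the blocking technique of Merhav et al. (2002) and is $\tilde O(T/\sqrt S)$. For swap regret plus the number of updates, this gives $\tilde O(T^{2/3})$, which we improve to $\tilde O(\sqrt T)$.

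Our proof builds on several earlier ideas.

- Decomposing losses into thresholds is standard (Ehm et al., 2016; Kleinberg et al., 2023; Hu and Wu, 2024).
- The simultaneous use of many grid scales for convex swap regret is due to Hu et al. (2026). Data-dependent sets of forecasts appear, for example, in Huang et al. (2026).
- Playing a stationary distribution is the classical route to swap regret (Blum and Mansour, 2007). Its stability was analyzed through spanning trees by Chen and Peng (2020) and Anagnostides et al. (2022).
- Our weight update is the multiple-rate rule of Gaillard et al. (2014).
- Our sampler is a lifted Metropolis chain in the sense of Diaconis et al. (2000). Random walks with a controlled distribution are used to bound sums in online discrepancy (Alweiss et al., 2021; Liu et al., 2022; Aden-Ali, 2026), where each vector is seen before it is signed.

## 2 PRELIMINARIES

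The game lasts $T\ge2$ rounds. In round $t$ the player picks $x_t\in[0,1]$ and then observes the adversary's move in full. The adversary is oblivious: all its moves are fixed before the game. The *consistency cost* and the *swap regret* for losses $f=(f_t)$ are

$$\kappa_T:=\sum_{t=2}^T\mathbf 1_{x_t\ne x_{t-1}},\qquad \mathrm{Swap}_T(f):=\sup_{\pi:[0,1]\to[0,1]}\ \sum_{t=1}^T\big(f_t(x_t)-f_t(\pi(x_t))\big).$$

Ordinary regret restricts $\pi$ to constant maps. In all our bounds the supremum is inside the expectation.

**Monotone Setting** A *signal* is a nonincreasing function $r_t:[0,1]\to[-1,1]$. A positive value $r_t(m)$ says that it was better to be above $m$ than below it. For a convex 1-Lipschitz loss, $r_t$ is minus a subgradient. For forecasting an outcome $y_t$, it is $r_t(m)=y_t-m$.

Every probability density $\varphi$ on $[0,1]$ turns the signals into losses

$$f^\varphi_t(x):=-\int_0^x r_t(m)\varphi(m)\,dm .$$

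**Threshold Regret** For $m\in(0,1)$ let

$$V_T(m):=\sum_v\Big[\operatorname{sgn}(m-v)\sum_{t:\,x_t=v}r_t(m)\Big]_+ ,$$

where $v$ ranges over the values played. Note that $0\le V_T\le T$.

**Lemma 1.** *For every probability density $\varphi$, one has $\mathrm{Swap}_T(f^\varphi)\le\int_0^1V_T(m)\varphi(m)\,dm$.*

*Proof.* Replacing $v$ by $v'$ gains $\int_v^{v'}\sum_{t:x_t=v}r_t(m)\varphi(m)\,dm$. This is at most the integral against $\varphi$ of the term of $V_T$ indexed by $v$. Sum over $v$. □

**Test Systems** We will control $V_T$ through conditions of the following kind.

**Definition 2.** Before each round $t$, a *test system* announces a finite nonempty set $A_t$ of *nodes* and a finite set of *live tests*. Test $i$ is live during an interval of rounds $\mathcal T_i$. It has

- a fixed *source* node $s(i)$, *offset* $o_i\in[-1,1]$ and *tolerance* $\tau_i\in(0,1]$;
- in each round $t\in\mathcal T_i$, an announced *target* node $s'_t(i)$ and *coefficient* $c_{t,i}>0$.

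The source and target lie in $A_t$ and may coincide. After the player picks a node $a_t\in A_t$, each live test reveals a value $g_{t,i}\in[-1,1]$. We require that in every round there is a function $\psi_t:A_t\to\mathbb R$ with $\max\psi_t-\min\psi_t\le D$ and

$$c_{t,i}\,(g_{t,i}-o_i)\le\psi_t(s(i))-\psi_t(s_t'(i))\qquad\text{for all live }i. \tag{1}$$

We write $M\ge1$ for an upper bound on the total number of tests, and $K$ for the number of rounds whose announcement differs from the previous one. The player knows $M$ and $D>0$.

Condition (1) says that a value above the offset certifies that the target was better than the source. The player's goal is that, over the rounds in which she plays its source, each test has average value not much above its offset.

**Stationary Distributions** We use the Markov chain tree theorem.

**Theorem 3** (see Anantharam and Tsoucas (1989))**.** *Let $q(a,a')>0$ be rates between the distinct elements of a finite set. There is a unique probability vector $p$ such that, for all $a$,*

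$$\sum_{a'\ne a}p(a')q(a',a)=p(a)\sum_{a'\ne a}q(a,a').$$

*Moreover, $p(a)$ is proportional to the sum, over spanning trees directed towards $a$, of the product of the rates on the tree's edges.*

*Note on notation.* We write $[z]_+=\max\{z,0\}$, $\log=\log_2$, and $\mathrm{TV}$ for total variation distance. The symbol $O(\cdot)$ hides absolute constants, which we do not optimize, and $\tilde O(\cdot)$ also hides powers of $\log T$.

## 3 THE DUO ALGORITHM

The algorithm works with any test system. It keeps a weight for each test, and lets probability flow from the test's source to its target at a rate proportional to that weight. The node played in round $t$ has the stationary distribution $p_t$ of these flows. The life of a test is divided into *stages*, and its learning rate is halved from each stage to the next.

To avoid resampling, the algorithm also keeps a noise vector $Z$. In every round it draws a fresh *decoy* node and adds to $Z$ the difference between the values of the played node and those of the decoy. If this would increase $\|Z\|_1$, it may exchange the two nodes instead. As in Karimi et al. (2019), an update is triggered by a Poisson event. Here the intensity is the proposed increase of $\|Z\|_1$.

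Set $Q:=1+\log T$ and $L:=\ln(2MQT)$. We call the procedure Decoy-Updated Online Optimization (DUO).

**Algorithm 1** Decoy-Updated Online Optimization (DUO)

For $t=1,\dots,T$:

1. Start a new stage for each live test $i$ that is new or whose counter satisfies $\hat n_i\ge 16L/(\tau_i\eta_i)$. If the test is new, set $\eta_i\leftarrow\tau_i/10$; otherwise halve $\eta_i$. In both cases set $W_i\leftarrow1$ and $\hat n_i\leftarrow0$, and draw a fresh $Z_i$ with density $e^{-|z|}/2$.
2. Let $p_t$ be the stationary distribution on $A_t$ of the rates
$$q_t(a,a')=\frac1{DT|A_t|}+\sum_{\text{live }i:\ s(i)=a,\ s_t'(i)=a'}\frac{\eta_iW_i}{c_{t,i}} .$$
Extend $p_t$ by zero outside $A_t$.
3. If $t=1$, draw $a_1\sim p_1$. Otherwise keep $a_t\leftarrow\bar a$ with probability $\min\{1,p_t(\bar a)/p_{t-1}(\bar a)\}$, and with the remaining probability draw $a_t$ proportionally to $[p_t-p_{t-1}]_+$.
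4. Play $a_t$ and observe the values $g_{t,i}$.
5. Draw a decoy $d\sim p_t$. For each live $i$, let $\Delta_i=\eta_ig_{t,i}\,(\mathbf 1_{a_t=s(i)}-\mathbf 1_{d=s(i)})$.
6. With probability $1-\exp\{-[\,\|Z+\Delta\|_1-\|Z\|_1]_+\}$, *exchange*: set $\bar a\leftarrow d$ and $e_t\leftarrow a_t$. Otherwise set $\bar a\leftarrow a_t$, $e_t\leftarrow d$ and $Z\leftarrow Z+\Delta$.
7. For each live $i$, set $W_i\leftarrow W_i\big(1+\eta_i\,p_t(s(i))(g_{t,i}-o_i)\big)$ and $\hat n_i\leftarrow\hat n_i+p_t(s(i))$.

The discarded node $e_t$ is used only in the analysis.

We call a test system *oblivious* if its announcements and values in round $t$ are determined by the adversary's fixed sequence and by $p_1,\dots,p_{t-1}$. The weights do not depend on the sampled nodes. Hence, for an oblivious system, all tests, stages, weights and distributions $p_t$ are deterministic.

**Analysis** We first show that DUO enforces a test of tolerance $\tau$ at the price of $\tilde O(1/\tau)$ updates, however long the test lives (Proposition 4). We then build a test system for monotone signals (Lemma 7). Combining the two gives the trade-offs (Theorems 8 and 9).

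### 3.1 Enforcing the Tests

Let $n_i:=\sum_{t\in\mathcal T_i}p_t(s(i))$.

**Proposition 4.** *Run DUO on an oblivious test system.*

*(i) With probability at least $1-1/T$, every test satisfies*

$$\sum_{t\in\mathcal T_i:\ a_t=s(i)}g_{t,i}\le(o_i+\tau_i)\,n_i+\frac{40L}{\tau_i}.$$

*(ii) The expected number of rounds with $a_t\ne a_{t-1}$ is at most $K+103\,LQ\sum_i1/\tau_i$.*

Define the *mass* of a stage of test $i$ to be the sum of $p_t(s(i))$ over its rounds. Stage number $k=0,1,\dots$ has rate $\eta=2^{-k}\tau_i/10$. It has a successor only if its mass is at least $16L/(\tau_i\eta)\ge2^{k+1}$. Masses are at most $T$, so each test has at most $Q$ stages.

A stage of rate $\eta$ has mass $n\le16L/(\tau_i\eta)+1$, so $\eta n\le17L/\tau_i$. Therefore

$$\lambda_t:=\sum_{\text{live }i}\eta_i\,p_t(s(i))\qquad\text{satisfies}\qquad\sum_{t=1}^T\lambda_t\le17LQ\sum_i\frac1{\tau_i}. \tag{2}$$

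The proof of Proposition 4 uses two lemmas. The first concerns the path of the distributions $p_t$, and the second concerns the sampler.

**Lemma 5.** *(i) If a stage of test $i$ has rate $\eta$ and mass $n$, then, summing over its rounds,*

$$\sum_tp_t(s(i))\,g_{t,i}\le o_in+4\eta n+L/\eta .$$

*(ii) If the announcement is unchanged in round $t+1$ and no stage starts in that round, then $\mathrm{TV}(p_t,p_{t+1})\le4\lambda_t$.*

*Proof.* (i) Stationarity gives

$$\sum_{a\neq a'}p_t(a)\,q_t(a,a')\big(\psi_t(a)-\psi_t(a')\big)=0.$$

The uniform part of the rates contributes at most $1/T$ to this sum in absolute value. By (1), the total change of the weights in round $t$ is thus

$$\sum_{\text{live }i}p_t(s(i))\,\eta_iW_i\,(g_{t,i}-o_i)\le\sum_{\text{live }i}p_t(s(i))\frac{\eta_iW_i}{c_{t,i}}\big(\psi_t(s(i))-\psi_t(s'_t(i))\big)\le\frac1T .$$

There are at most $MQ$ stages, each starting with weight 1, and weights stay positive. Hence every stage ends with weight at most $MQ+1\le e^L$. Take logarithms, and use $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$ together with $|g_{t,i}-o_i|\le2$. This gives

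$$\eta\sum_tp_t(s(i))(g_{t,i}-o_i)-4\eta^2n\le L.$$

(ii) Let $\xi_a=2p_t(a)\max\eta_i$, where the maximum is over the live tests with source $a$ and is 0 if there are none. Then $\xi_a\le1/5$ and $\sum_a\xi_a\le2\lambda_t$. Between the two rounds, each rate out of $a$ is multiplied by a factor in $[1-\xi_a,1+\xi_a]$. A directed spanning tree uses at most one edge out of each node. By Theorem 3, for every node $a'$,

$$\frac{p_{t+1}(a')}{p_t(a')}\ge\prod_a\frac{1-\xi_a}{1+\xi_a}\ge1-2\sum_a\xi_a\ge1-4\lambda_t .$$

This implies the claim. □

Since the stages are deterministic, we may give each stage its own noise coordinate and imagine that all coordinates are drawn before the game. Let $Z^t$ be this full vector at the start of round $t$. Then $Z^1$ has density $\zeta(z)\propto e^{-\|z\|_1}$.

Let $U_t(a)$ be the vector with entry $\eta_ig_{t,i}\mathbf 1_{a=s(i)}$ at the current stage of each live test $i$, and zero elsewhere. In Step 5 we then have $\Delta=U_t(a_t)-U_t(d)$.

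**Lemma 6.** *The nodes $e_1,\dots,e_T$ are independent, with $e_t\sim p_t$. The vector $Z^{T+1}$ has density $\zeta$, and*

$$\sum_{t=1}^TU_t(a_t)=\sum_{t=1}^TU_t(e_t)+Z^{T+1}-Z^1. \tag{3}$$

*Moreover, $\mathbb P(a_{t+1}\ne a_t)\le2\lambda_t+\mathrm{TV}(p_t,p_{t+1})$.*

*Proof.* In both cases of Step 6 we have $Z^{t+1}-Z^t=U_t(a_t)-U_t(e_t)$. Summing gives (3).

We show by induction that $e_1,\dots,e_{t-1},a_t,Z^t$ are independent, with laws $p_1,\dots,p_{t-1},p_t,\zeta$. This holds for $t=1$.

Fix nodes $a,e$, and put $\Delta=U_t(a)-U_t(e)$. The outcome $(\bar a,e_t,Z^{t+1})=(a,e,z)$ can arise in two ways.

- It arises without an exchange from $(a_t,d,Z^t)=(a,e,z-\Delta)$. This has density $p_t(a)p_t(e)\min\{\zeta(z-\Delta),\zeta(z)\}$.
- It arises with an exchange from $(a_t,d,Z^t)=(e,a,z)$, where the proposed shift is $-\Delta$. This has density $p_t(a)p_t(e)\big(\zeta(z)-\min\{\zeta(z),\zeta(z-\Delta)\}\big)$.

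The two densities add up to $p_t(a)p_t(e)\zeta(z)$. The outcome is a function of $(a_t,Z^t)$ and fresh randomness, so it is independent of $e_1,\dots,e_{t-1}$. Step 3 then uses fresh randomness to turn $\bar a\sim p_t$ into $a_{t+1}\sim p_{t+1}$. This completes the induction. The same computation at $t=T$ gives the claims about $e_T$ and $Z^{T+1}$.

Finally, an exchange has probability at most $\mathbb E\|U_t(a_t)-U_t(d)\|_1\le2\lambda_t$, and Step 3 redraws with probability $\mathrm{TV}(p_t,p_{t+1})$. □

*Proof of Proposition 4.* (i) Fix a stage of test $i$ with rate $\eta$ and mass $n$. The sums below run over its rounds. Since $e^z\le1+z+z^2$ for $|z|\le1$,

$$\mathbb E\exp\big(\eta g_{t,i}\mathbf 1_{e_t=s(i)}\big)\le\exp\big(p_t(s(i))(\eta g_{t,i}+\eta^2)\big).$$

By independence and Markov's inequality, except with probability $e^{-L}$,

$$\sum_t g_{t,i}\mathbf 1_{e_t=s(i)}\le\sum_tp_t(s(i))g_{t,i}+\eta n+L/\eta .$$

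The coordinate of this stage exceeds $L$ in $Z^{T+1}$ with probability $e^{-L}/2$, and is below $-L$ in $Z^1$ with the same probability. By (3) and Lemma 5(i), except with probability $2e^{-L}$,

$$\sum_tg_{t,i}\mathbf 1_{a_t=s(i)}\le o_in+5\eta n+4L/\eta. \tag{4}$$

A union bound over at most $MQ$ stages shows that (4) holds for all stages with probability at least $1-1/T$.

Now sum (4) over the stages of test $i$. The terms $5\eta n$ total at most $\tau_in_i/2$. The term $4L/\eta$ of the first stage equals $40L/\tau_i$. A later stage of rate $\eta$ follows one of mass at least $8L/(\tau_i\eta)$, so its term $4L/\eta$ is at most $\tau_i/2$ times that mass. These later terms also total at most $\tau_in_i/2$.

(ii) The announcement changes or a stage starts in at most $K+\sum_iQ$ rounds. Each of these rounds contributes at most one update. For any other round $t+1$, Lemmas 5 and 6 give $\mathbb P(a_{t+1}\ne a_t)\le6\lambda_t$. The claim follows from (2), since $L\ge1$ and $\tau_i\le1$. □

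### 3.2 Tests for Monotone Signals

The idea is to play a point $x$ at a given scale only when two things hold on average. The signal at $x$ should be small, and the signals at the ends of a window around $x$ should point inwards with a margin. Thresholds inside the window then accumulate regret slowly, and thresholds outside accumulate almost none. When the first condition fails we move to a finer scale, and when the second fails we move to a coarser one. Regions that are often inside a window are stretched, so that the windows there shrink.

Fix $\varepsilon=2^{-J}\ge1/T$, with $J\ge1$ an integer. For each *level* $j\in\{0,\dots,J\}$ set

$$h_j:=2^{-j},\qquad\delta_j:=\varepsilon/h_j\le1 .$$

Extend each signal to $\mathbb R$ by its values at 0 and 1. Divide time into blocks of $R:=\lceil\varepsilon T\rceil$ rounds, the last possibly shorter. There are at most $1/\varepsilon$ blocks, and the announcement is constant within each block.

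**Grids** We maintain a density $w\ge1$ on $\mathbb R$, initially $w\equiv1$, and write $\mu$ for its measure. Level $j$ has a grid $G_j$, initially $h_j\mathbb Z\cap[-1,2]$. We maintain the following invariant:

$$\text{every gap between consecutive points of }G_j\text{ has }\mu\text{-mass in }[h_j,2h_j). \tag{5}$$

The nodes are the pairs $(x,j)$ with $x\in G_j$. When DUO picks $(x,j)$, the player plays the point of $[0,1]$ nearest to $x$.

Each node has a *window* $[x^-,x^+]$. For $j\ge1$, its ends are the 20th predecessor and the 20th successor of $x$ in $G_j$, replaced by $-1$ or $2$ if they do not exist. For $j=0$, the window is $[-1,2]$. A *bin* is a node together with its current window. Grids only gain points, so windows only shrink, and each bin lives for an interval of rounds.

**Tests** A bin $(x,j,[x^-,x^+])$ has up to four tests, live while the bin is. Each has source $(x,j)$ and tolerance $\delta_j/24$.

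| Test | Present if | Value | Offset | Target |
|---|---|---|---|---|
| refine right | $x<1$ | $r_t(x)$ | $\delta_j$ | 2nd point of $G_{j+1}$ strictly right of $x$ |
| refine left | $x>0$ | $-r_t(x)$ | $\delta_j$ | 2nd point of $G_{j+1}$ strictly left of $x$ |
| coarsen right | $x^+<1$ | $r_t(x^+)$ | $-\delta_j/24$ | 3rd point of $G_{j-1}$ strictly right of $x$ |
| coarsen left | $x^->0$ | $-r_t(x^-)$ | $-\delta_j/24$ | 3rd point of $G_{j-1}$ strictly left of $x$ |

The coefficient is the $\mu$-mass between $x$ and the target. The exception is a refine test at level $J$, whose target is its own source and whose coefficient is 1. Level 0 has no coarsen tests.

**Stretching** Write $\delta_B$ for the value $\delta_j$ at the level of bin $B$. Write $p_t(B)$ for the probability of its node while it is live, and zero otherwise. At the end of each block, including the last, define the *load*

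$$\Lambda(m):=\sum_{t\text{ in the block}}\ \ \sum_{B\text{ of level}\,\ge1:\ m\in\text{window}(B)}\delta_B\,p_t(B)\ \in[0,R].$$

Multiply $w(m)$ by $1+\Lambda(m)/R$. Then split every gap of $G_j$ whose mass is at least $2h_j$ into two parts of equal mass. Masses at most double in one update, so this restores (5).

**Lemma 7.** *This construction is an oblivious test system with $D=100$, $K\le1/\varepsilon$ and $M=28000/\varepsilon$. At all times $\mu([-1,2])\le83$, and at most $3444/h_j$ bins of level $j$ are ever created.*

*Proof.* The construction depends only on the signals and the earlier distributions $p_t$, so it is oblivious.

*Counting.* By (5), a window at level $j\ge1$ has mass at most $80h_j$. Since $\delta_jh_j=\varepsilon$, one block adds mass $R^{-1}\int\Lambda\,d\mu\le80\varepsilon$. Hence $\mu([-1,2])\le3+80$, and $|G_j|\le84/h_j$.

An inserted grid point creates one node and changes the windows of at most 40 others. Level $j$ therefore has at most $41\cdot84/h_j=3444/h_j$ bins in total. Summing over levels, with four tests per bin, gives the bound $M$.

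*The potential.* Fix a round, and write $r=r_t$. Let $u(x)=\int_0^xw$, an increasing bijection of $\mathbb R$. Define $F$ by

$$F(u(x))=-\int_0^xr\,d\mu.$$

Since $r$ is nonincreasing, $F$ is convex and 1-Lipschitz, and $-r(x)$ is a subgradient at $u(x)$. Set

$$\psi_t(x,j):=\frac{F(u(x)-4h_j)+F(u(x)+4h_j)}2+\frac{j\varepsilon}2 .$$

All arguments of $F$ lie in an interval of length at most 91, and $J\varepsilon\le1$. Thus $D=100$ suffices.

We verify (1) for the two right tests; the left tests are symmetric. Write $h=h_j$ and $u=u(x)$, and let $c$ be the coefficient.

*Refine right.* At level $J$ the offset is 1 and the target is the source, so (1) holds. Let $j<J$. The target exists because $x<1$ and $1,2\in G_{j+1}$. By (5), $h/2\le c\le2h$.

The function $\tilde F(z)=F(z)-F(u)+r(x)(z-u)$ is convex and nonnegative, and it vanishes at $u$. The target's evaluation points satisfy

$$u+c-2h\in[u-4h,u],\qquad u+c+2h\in[u,u+4h].$$

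So the average of $\tilde F$ over the target's two points is at most its average over the source's two points. It follows that

$$\psi_t(\text{source})-\psi_t(\text{target})\ge c\,r(x)-\varepsilon/2\ge c\,(r(x)-\delta_j).$$

*Coarsen right.* Here $x^+<1$, so $j\ge1$ and $x^+$ is the 20th successor of $x$. Hence $u(x^+)\ge u+20h$. By (5) at level $j-1$, the target exists and $4h\le c\le12h$.

In passing from the source to the target, the evaluation point $u-4h$ moves to $u+c-8h$, and $u+4h$ moves to $u+c+8h$. Both displacements are nonnegative, and their average is $c$. Both new points are at most $u(x^+)$, and to the left of $u(x^+)$ the slope of $F$ is at most $-r(x^+)$. Therefore

$$\psi_t(\text{source})-\psi_t(\text{target})\ge c\,r(x^+)+\varepsilon/2\ge c\,(r(x^+)+\delta_j/24).$$

This proves (1). □

There are $O(1/\varepsilon)$ nodes, and $w$ is piecewise constant with $O(1/\varepsilon)$ pieces. A round therefore takes $O(1/\varepsilon)$ evaluations of the signal and $O(\varepsilon^{-3})$ real arithmetic operations.

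### 3.3 Regret vs. Consistency Trade-offs

We can now prove the main result.

**Theorem 8** (Consistent DUO for monotone signals)**.** *There is an absolute constant $C$ such that, for every fixed sequence of signals, DUO with the tests of Section 3.2 satisfies*

$$\mathbb E[\kappa_T]\le C\,\frac{\log^3T}{\varepsilon}.$$

*With probability at least $1-1/T$, simultaneously for all $N\ge1$ and all probability densities $\varphi\le N$ on $[0,1]$,*

$$\int_0^1V_T\,\varphi\le C\Big(\frac{\log^2T}\varepsilon+\varepsilon T\log(2N)\Big).$$

*Consequently, for every $S\in\{1,\dots,T\}$ there is an algorithm with $\mathbb E[\kappa_T]\le S$ such that, for every $N\ge1$,*

$$\mathbb E\Big[\sup_{\varphi\le N}\int_0^1V_T\,\varphi\Big]=O\Big(\Big(\sqrt T\log T+\frac{T\log^3T}S\Big)\log(2N)\Big). \tag{6}$$

*Proof.* Since $\varepsilon\ge1/T$, each of $J$, $Q$ and $L$ is $O(\log T)$. By Lemma 7,

$$\sum_B\frac1{\delta_B}\le\sum_{j=0}^J\frac{3444}{h_j\delta_j}=O\Big(\frac{\log T}\varepsilon\Big). \tag{7}$$

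The action changes only if the node changes. The bound on $\mathbb E[\kappa_T]$ thus follows from Proposition 4(ii).

Now assume the event of Proposition 4(i), and fix $m\in(0,1)$. Let $n_B=\sum_tp_t(B)$. Consider a bin $B=(x,j,[x^-,x^+])$ with $x<m$. The following sums run over the rounds in which $B$ is played.

If $m\le x^+$, monotonicity and the refine right test give

$$\sum r_t(m)\le\sum r_t(x)\le2\delta_Bn_B+960L/\delta_B .$$

If $m>x^+$, the coarsen right test is present. Its offset cancels its tolerance, so

$$\sum r_t(m)\le\sum r_t(x^+)\le960L/\delta_B .$$

For bins with $x>m$, the left tests give the same bounds on $-\sum r_t(m)$.

Projecting $x$ to $[0,1]$ does not change $\operatorname{sgn}(m-x)$. The rounds in which a given value is played are partitioned by bin, and $[\cdot]_+$ is subadditive. Hence

$$V_T(m)\le960L\sum_B\frac1{\delta_B}+2\sum_{B:\ m\in\text{window}(B)}\delta_Bn_B .$$

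In the last sum, level 0 contributes at most $\varepsilon T$. The other levels contribute the total load at $m$ over all blocks. Since $z\le\log(1+z)$ on $[0,1]$, this total is at most $R\log w(m)$, where $w$ is the final density. Using (7) and $R\le2\varepsilon T$, we get

$$V_T(m)\le O\Big(\frac{\log^2T}{\varepsilon}\Big)+2\varepsilon T+4\varepsilon T\log w(m).$$

For a probability density $\varphi\le N$, Jensen's inequality and Lemma 7 give

$$\int\varphi\log w=\int_{\varphi>0}\varphi\log\frac w\varphi+\int_{\varphi>0}\varphi\log\varphi\le\log83+\log N .$$

This proves the high-probability bound.

For (6), take the smallest power of two with $\varepsilon\ge\max\{C\log^3T/S,\ \log T/\sqrt T\}$. Since $V_T\le T$, the failure event adds at most 1 to the expectation. If this $\varepsilon$ exceeds $1/2$, a constant action already satisfies (6). □

**Theorem 9** (Consistent DUO for convex functions)**.** *For every $S\in\{1,\dots,T\}$ there is a full-information algorithm such that, for every fixed sequence of convex 1-Lipschitz functions $f_t:[0,1]\to\mathbb R$,*

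$$\mathbb E[\kappa_T]\le S,\qquad\mathbb E[\mathrm{Swap}_T(f)]=O\Big(\sqrt T\log T+\frac{T\log^3T}{S}\Big).$$

*Proof.* Let $-r_t(x)\in[-1,1]$ be a subgradient of $f_t$ at $x$. For $\varphi\equiv1$ we have $f_t^\varphi=f_t-f_t(0)$. Apply Lemma 1 and (6) with $N=1$. □

The matching lower bound is known, and holds already for ordinary regret (Geulen et al., 2010; Sherman and Koren, 2021). We include the short argument in the form that we need.

**Proposition 10.** *Let $f_t(x)=|x-y_t|$ with $y_t\in\{0,1\}$, and let $S\ge1$ be an integer. If a player has $\mathbb E[\kappa_T]\le S$ on every fixed sequence, then on some sequence her expected ordinary regret is at least $\max\{\sqrt{T/8},\,T/(64S)\}$.*

*Proof.* For $k\le T$, take $k$ blocks of length $b=\lfloor T/k\rfloor$. Give each block, and each leftover round, an independent fair bit.

Keeping the opening action of a block for the whole block has expected loss $b/2$. Updates inside the block save at most $b$. So the player's expected loss is at least $T/2-bS$, and it equals $T/2$ if $b=1$. By Khintchine's inequality, the majority bit of the blocks has expected loss at most $T/2-b\sqrt{k/8}$.

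Taking $k=T$ gives regret at least $\sqrt{T/8}$. If $32S^2\le T$, taking $k=32S^2$ gives regret at least $bS\ge T/(64S)$. Otherwise $T/(64S)\le\sqrt{T/8}$. □

The assumption of an oblivious adversary cannot be dropped. An adaptive adversary can play $y_t=\mathbf 1_{x_{t-1}<1/2}$. The map $\pi(v)=\mathbf 1_{v<1/2}$ then gains at least $1/2$ in each round $t\ge2$ without an update, and loses at most 1 in each other round. Hence $\mathrm{Swap}_T\ge(T-3\kappa_T-3)/2$.

## 4 EXTENSIONS TO CONSISTENT FORECASTING

Theorem 9 used a single density $\varphi$. Since Theorem 8 holds for all bounded densities at once, one sequence of forecasts can serve many users.

Let the outcomes be $y_t\in\{0,1\}$. A *user* has an arbitrary action set and a loss $\ell(\alpha,y)\in[0,1]$, extended linearly to $y\in[0,1]$. She responds to forecast $v$ with an action $\alpha(v)$ that minimizes $\ell(\cdot,v)$. Let $H(q)=\min_\alpha\ell(\alpha,q)$. Let $N_v$ be the number of rounds with forecast $v$, and let $q_v$ be the average outcome in those rounds. Following Hu and Wu (2024), define the *calibration decision loss*

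$$\mathrm{CDL}_T:=\sup_{\text{users}}\ \sum_vN_v\big(\ell(\alpha(v),q_v)-H(q_v)\big).$$

The sum is what the user would gain by replacing her response to each forecast with the best response in hindsight. It is therefore at least her swap regret. Her action changes only when the forecast does.

**Theorem 11** (Consistent forecasts for all users)**.** *For every $S\in\{1,\dots,T\}$ there is a forecaster such that, for every fixed binary sequence,*

$$\mathbb E[\kappa_T]\le S,\qquad\mathbb E[\mathrm{CDL}_T]=O\Big(\sqrt T\log^2T+\frac{T\log^4T}S\Big).$$

*Conversely, for every forecaster with this budget, there is a sequence on which a fixed two-action user has expected swap regret $\Omega(\sqrt T+T/S)$.*

*Proof.* Use Theorem 8 with $r_t(m)=y_t-m$, and let $Y=\sup_{\varphi\le T}\int V_T\varphi$. By (6), it suffices to show that $\mathrm{CDL}_T\le4(1+Y)$.

Fix a user. Her function $H$ is concave and 1-Lipschitz. Extend it with slope $1$ to the left of 0 and slope $-1$ to the right of 1. Then $\rho=-H''$ is a nonnegative measure of mass 2 on $[0,1]$. The affine function $\ell(\alpha(v),\cdot)$ lies above $H$ and touches it at $v$, so its slope is at most the left derivative $H'_-(v)$. For $q\ge v$ this gives

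$$\ell(\alpha(v),q)-H(q)\le H(v)+H'_-(v)(q-v)-H(q)=\int_{[v,q]}(q-m)\,\rho(dm).$$

A symmetric bound holds for $q\le v$. The user's sum is therefore at most $\int(P^++P^-)\,d\rho$, where

$$P^+(m)=\sum_{v\le m}N_v[q_v-m]_+,\qquad P^-(m)=\sum_{v\ge m}N_v[m-q_v]_+ .$$

For $m<m'<1$ we have $P^+(m)\le V_T(m')+T(m'-m)$. If $m\le1-1/T$, averaging over $m'\in(m,m+1/T)$ gives $P^+(m)\le Y+1$. If $m>1-1/T$, then $P^+(m)\le1$. The same bounds hold for $P^-$, and the upper bound follows.

For the converse, take the user with actions $\{0,1\}$ and loss $|\alpha-y|$. She updates at most $\kappa_T$ times, so Proposition 10 applies to her. □

**Quantile Forecasts** For outcomes $y_t\in[0,1]$ and a level $\beta\in(0,1)$, take the signal $r_t(m)=\beta-\mathbf 1_{y_t\le m}$. Let $\Phi(x)=\int_0^x\varphi$. Up to a term independent of $x$,

$$f^\varphi_t(x)=(\mathbf 1_{y_t\le x}-\beta)\big(\Phi(x)-\Phi(y_t)\big).$$

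These are the generalized pinball losses for the $\beta$-quantile (Ehm et al., 2016). Lemma 1 and (6) apply to every fixed outcome sequence. Thus one forecaster with $S$ expected updates has swap regret $\tilde O(\sqrt T+T/S)$ simultaneously for all these losses with $\varphi\le\mathrm{poly}(T)$.

**Calibration Error** The classical calibration error is $\mathrm{Cal}_T:=\sum_vN_v|q_v-v|$. A simpler test system bounds it.

**Theorem 12** (Consistent calibration)**.** *For every $S\in\{1,\dots,T\}$ there is a forecaster such that, for every fixed binary sequence,*

$$\mathbb E[\kappa_T]\le S,\qquad\mathbb E[\mathrm{Cal}_T]=O\Big(\Big(T^{2/3}+\frac T{\sqrt S}\Big)\log T\Big).$$

*Proof.* Take the nodes $\{0,1/k,\dots,1\}$, with $k\le T$. For each node $v$ and each neighbor $v\pm1/k$, add a test with source $v$ and that neighbor as its target. Give it value $\pm(y_t-v)$, offset $1/(2k)$, and tolerance and coefficient $1/k$. Condition (1) holds with equality for $\psi_t(v)=(y_t-v)^2/2$. We may take $D=1$, $K=0$ and $M=2k$.

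The two missing tests, at $v=0$ and $v=1$, would have nonpositive values. So Proposition 4 gives

$$\mathbb E[\kappa_T]=O(k^2\log^2T),\qquad\mathbb E[\mathrm{Cal}_T]\le\frac{3T}{2k}+40Lk(k+1)+1.$$

Choose $k=\lfloor\min\{T^{1/3},\gamma\sqrt S/\log T\}\rfloor$ for a small absolute constant $\gamma>0$. If this is zero, a constant forecast satisfies the bound. □

Running the classical $T^{2/3}$ forecaster in blocks gives only $T/S^{1/3}$. Unlike Theorems 9 and 11, Theorem 12 is not claimed to be near-optimal. At $S=T$ a slightly smaller exponent is known (Dagan et al., 2025).

## 5 CONCLUSION

Against an oblivious adversary and with full information, $S$ expected updates give swap regret $\tilde\Theta(\sqrt T+T/S)$. This holds for Lipschitz convex losses on an interval, and for all bounded-loss users of a binary forecast at once. The proof reduces both problems to local tests, and enforces a test of tolerance $\tau$ with $\tilde O(1/\tau)$ updates. We have not determined the exact logarithmic factors, the optimal trade-off for calibration error, or the trade-off in higher dimensions.
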